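# Approximating Unweighted Cycle Transversals with Counting Constraints: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Fix a finite commutative semigroup $S$, written additively, and a set $A\subseteq S$. Let $G=(V,E)$ be a simple undirected graph with labels $\gamma:E\to S$. The *value* $\gamma(C)$ of a cycle or path $C$ is the sum of its labels, and an *$A$-cycle* is a cycle whose value lies in $A$. The *$A$-cycle transversal* problem (ACT) asks for a smallest vertex set that meets all $A$-cycles. We write $\tau$ for its size. All vertices have unit cost in this paper.

The group $\mathbb Z_m$ counts modulo $m$, and the semigroup $\{0,\dots,d\}$, with sums capped at $d$, counts up to $d$. Taking products, ACT expresses every fixed Boolean combination of conditions "$C$ has at least $d$ edges in $T$" and "the number of edges of $C$ in $T$ is $\ell$ modulo $m$", where the sets $T$ belong to the input. Examples are feedback vertex set, subset feedback vertex set, even-cycle transversal (ECT), odd-cycle transversal (OCT), and vertex multicut, where the cycles to be hit are those with exactly one demand edge. The standard relaxation is

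$$\min\{x(V)\;:\;x(C)\ge 1\text{ for all $A$-cycles }C,\ x\ge 0\}.\tag{$\mathrm P_{\mathrm{ACT}}$}$$

The note [1] bounds the integrality gap of this LP for even cycles, in proper minor-closed classes with unit costs and in planar graphs with arbitrary costs. Göke et al. [8] lowered the planar bound to $47/7$. In general graphs the gap for even cycles is $\Theta(\log n)$, but ECT still has a $10$-approximation [6, 16]. Constant factors are also known for feedback vertex set [2] and its subset version [5]. They are known as well when the graph left by a solution has bounded treewidth [7, 12, 20], as happens for cycles of length $0$ modulo $m$. We are not aware of an earlier constant factor even for cycles of length $1$ modulo $3$.

OCT behaves differently. It is at least as hard to approximate as its edge version Min-UnCut, for which every constant factor is NP-hard under the Unique Games Conjecture [13]. The recent preprint [17] obtains this hardness without the conjecture.

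We show that OCT is the only obstacle. Call $e\in S$ *idempotent* if $e+e=e$, and consider the following condition.

> $(\star)$ For every $a\in A$ and every idempotent $e$ with $a+e=a$, the set $A$ contains at least one of $e,\,2a,\,4a,\,6a,\dots$

**Theorem 1.1.** *Fix a finite commutative semigroup $S$ and $A\subseteq S$, and consider ACT with unit costs.*

*(a) If $(\star)$ holds, then ACT has a deterministic polynomial-time constant-factor approximation.*

*(b) If $(\star)$ fails, then a polynomial-time $\alpha$-approximation for ACT yields a polynomial-time $2\alpha$-approximation for OCT.*

**Corollary 1.2.** *Fix integers $m\ge1$ and $\ell,k,d\ge 0$, and assume unit costs.*

*(a) If $m/\gcd(\ell,m)$ is odd, then hitting all cycles of length $\ell$ modulo $m$ has a constant-factor approximation. The same holds for hitting only those among them that use at least $d$ edges from each of $k$ given edge sets.*

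*(b) If $m/\gcd(\ell,m)$ is even, then a constant-factor approximation for hitting all cycles of length $\ell$ modulo $m$ yields one for OCT.*

The factor and the exponent of the running time depend on $S$ and $A$, and are large. We leave general vertex costs open.

When $S$ is a group, $(\star)$ is the first of two conditions by which Gollin, Hendrey, Kwon, Oum and Yoo [10] characterize the Erdős–Pósa property of $A$-cycles. Their second condition plays no role in approximation. For example, cycles of length $1$ modulo $105$, and cycles through three prescribed sets, lack the Erdős–Pósa property but are covered by Corollary 1.2(a).

Our algorithm repeatedly improves a feasible solution, following Gupta et al. [12]. The structural argument attaches non-zero paths to a wall, a strategy we take from [9, 10]. We also use the random partition of [3], label variables as in [14], and the round-or-cut method of [4]. The main new ingredient is an LP that works without a bound on treewidth, together with its rounding (Lemma 4.3).

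## 2 Reducing from odd cycles

Part (b) follows from the familiar bipartite double cover.

*Proof of Theorem 1.1(b).* Let $a$ and $e$ violate $(\star)$, and let $H$ be an OCT instance. Create vertices $v^0,v^1$ for every $v\in V(H)$, and join them by an edge labelled $a$. For every edge $uv$ of $H$, add edges $u^0v^1$ and $u^1v^0$ labelled $e$.

Suppose $H-X$ has a proper colouring $c$ with colours $0,1$. Delete both copies of each vertex of $X$, and place $v^i$ on side $c(v)+i$ modulo $2$. The edges between the two sides are exactly those labelled $a$. Every remaining cycle therefore has value $e$ or an even multiple of $a$, and is not an $A$-cycle. Hence $\tau\le2|X|$.

Conversely, an odd cycle of $H$ through $v$ lifts to a $v^0,v^1$-path with all labels $e$. Adding the edge $v^0v^1$ gives a cycle of value $a$. So every solution of ACT projects to an odd-cycle transversal of $H$ that is no larger. □

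From now on we assume $(\star)$.

## 3 Graphs without $A$-cycles

Let $\omega=|S|!$ and $\hat g=\omega g$. Then $\hat g$ is idempotent, the map $g\mapsto\hat g$ is additive, and $(k+\omega)g=kg$ for $k\ge\omega$.

Call $a\in A$ *recurrent* if $ka\in A$ for some $k\ge\omega$. If $S$ is a group, all elements of $A$ are recurrent. We will hit the cycles of each value separately. Until Section 5.2 we fix a recurrent $a\in A$, and put

$$f=\hat a,\qquad S_a=\{g\in S:\hat g+f=f\}.$$

The set $S_a$ is a subsemigroup. It contains every label $g$ on a cycle of value $a$, because $f$ is the sum of the corresponding idempotents $\hat g$. We may therefore discard all edges with labels outside $S_a$.

### 3.1 Tests and null sets

A *test* is a map $\chi$ from $S_a$ to an abelian group with no element of order $2$. For a path or cycle $P$, let $\chi(P)$ be the sum of $\chi(g)$ over its edge labels $g$, counted with multiplicity. We call $P$ *$\chi$-non-zero* if $\chi(P)\ne0$.

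**Lemma 3.1.** *There are tests $\chi_1,\dots,\chi_q$, with $q\ge1$, such that the following hold.*

*(a) Every cycle of value $a$ is $\chi_i$-non-zero for all $i$.*

*(b) If $P_i$ is a $\chi_i$-non-zero path for each $i$, then there are $k_1,\dots,k_q\in\{1,\dots,2\omega\}$ such that $c+\sum_i k_i\gamma(P_i)\in A$ for every idempotent $c\in S_a$.*

*Proof.* The set $\Gamma=f+S_a$ is a group with identity $f$, since $\omega(f+g)=f$ for $g\in S_a$. The map $\pi(g)=f+g$ is a homomorphism from $S_a$ onto $\Gamma$.

As $a$ is recurrent, $A$ meets the cyclic group $\langle\pi(a)\rangle$. Choose an element $b$ of least order in the intersection. Applying $(\star)$ to $b$ and $f$ shows that $A$ meets $\langle 2b\rangle$. Hence $b$ has odd order.

We use three kinds of tests:

- the constant map $1\in\mathbb Z$;
- for each idempotent $e\in S_a\setminus\{f\}$, the map to $\mathbb Z$ that sends $g$ to $0$ if $\hat g+e=e$, and to $1$ otherwise;
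- for each subgroup $\Lambda\le\Gamma$ of odd index with $\pi(a)\notin\Lambda$, the map $g\mapsto\pi(g)+\Lambda\in\Gamma/\Lambda$.

Statement (a) is immediate for the first and third kinds. If the test for $e$ vanished on a cycle of value $a$, we would have $f+e=e$, whereas $f+e=f\neq e$.

For (b), let $g_i=\gamma(P_i)$ and $e=\sum_i\hat g_i$. Every label $g$ on these paths satisfies $\hat g+e=e$. If $e\ne f$, the test for $e$ would vanish on all the paths. So $e=f$.

Let $\Lambda_0$ be generated by the elements $\pi(g_i)$, and let $\Lambda$ be the sum of $\Lambda_0$ and the Sylow $2$-subgroup of $\Gamma$. Then $\Lambda$ has odd index. If $\pi(a)\notin\Lambda$, the test for $\Lambda$ would vanish on all the paths. Thus $b\in\Lambda$. Since $\Lambda/\Lambda_0$ is a $2$-group and $b$ has odd order, $b\in\Lambda_0$.

Write $b=\sum_i k_i\pi(g_i)$ with $\omega<k_i\le2\omega$. The element $\sum_i k_ig_i=f+\sum_i(k_i-\omega)g_i$ is fixed by $\pi$, so it equals $b$. Finally, $b+c=b+f+c=b$. □

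A vertex set $Q$ is *$\chi$-null* in a graph $H$ if $\chi(P)=0$ for every path $P$ of $H$ with both ends in $Q$. A *fan* from $v$ to $Q$ consists of three paths from $v$ to distinct vertices of $Q$ that pairwise share only $v$. If a connected set disjoint from $Q$ has three neighbours in $Q$, then one of its vertices has a fan to $Q$, as a spanning tree shows.

**Lemma 3.2.** *Let $\chi$ be a test. If $Q$ is $\chi$-null and $v$ has a fan to $Q$, then $Q\cup\{v\}$ is $\chi$-null.*

*Proof.* The $\chi$-values of the three paths of any fan to $Q$ sum to zero in pairs. There is no element of order $2$, so all three are zero.

Assume $v\notin Q$, and let $F_1,F_2,F_3$ be its fan. Suppose there is a non-zero path $P$ from $v$ to $Q$, and choose one with the fewest edges outside the fan. Then $P$ meets each $F_j-v$, since otherwise $P\cup F_j$ is a non-zero path with both ends in $Q$.

Let $v_j$ be the last vertex of $F_j$ that lies on $P$, and let $T_j$ be the part of $F_j$ from $v_j$ onwards. Number the paths so that $v_1,v_2,v_3$ occur on $P$ in this order. The paths $T_2$ and $v_2Pv_1\cup T_1$, together with the part of $P$ from $v_2$ onwards, form a fan from $v_2$ to $Q$. Replacing that part of $P$ by $T_2$ therefore preserves $\chi(P)$. It also removes an edge outside the original fan, because $v_2Pv_3$ joins $F_2$ to $F_3$ without using $v$. This contradicts the choice of $P$. □

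The next lemma is a variant of a standard rerouting argument.

**Lemma 3.3.** *Let $\mathcal F$ be a family of disjoint connected subgraphs of $H$, each meeting a set $U$. If $H$ has $N$ disjoint $\chi$-non-zero paths with both ends in $U$, then it has $N$ such paths that together meet at most $3N$ members of $\mathcal F$.*

*Proof.* Fix a spanning tree of each member, and choose the $N$ paths with the fewest edges outside these trees. At most $2N$ members contain an end of a path. For each other member $F$ that is met, follow its tree from a vertex of $U$ until the paths are first reached. Call this possibly trivial path $T_F$.

It suffices to show that two such paths $T_F,T_{F'}$ cannot end on the same path $P$. Otherwise their ends cut $P$ into consecutive parts $P_1,P_2,P_3$, with $T_F$ ending between $P_1$ and $P_2$. Each part has an edge outside the trees. By minimality, the three paths

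$$P_1\cup P_2\cup T_{F'},\qquad T_F\cup P_2\cup P_3,\qquad T_F\cup P_2\cup T_{F'}$$

have $\chi$-value zero. But $\chi(P)$ is the sum of the first two values minus the third. □

### 3.2 Finding a null core

We use three published results. Our terminology for tangles and walls is that of [9, Section 2].

**Theorem 3.4** (Wollan [21])**.** *Let the edges of $H$ be labelled by an abelian group, and let $U\subseteq V(H)$. For every $N\ge1$, either there are $N$ disjoint non-zero paths with both ends in $U$, or at most $50N^4$ vertices meet all such paths.*

**Theorem 3.5** (Thomassen [19])**.** *Let $J$ be planar and subcubic, and let $m\ge1$. Every graph of sufficiently large treewidth contains a subdivision of $J$ in which each edge is replaced by a path of length divisible by $m$.*

**Theorem 3.6** (Robertson, Seymour and Thomas [18])**.** *For every $n\ge3$, every tangle of sufficiently large order dominates a wall with $n$ rows and $n$ columns. That is, the tangle contains each separation $(V_1,V_2)$ of order less than $n$ for which $V_2$ contains a row.*

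Call a subdivision of $J$ *idempotent* if each path that replaces an edge has an idempotent value.

**Corollary 3.7.** *If $J$ is planar and subcubic, then every $S$-labelled graph of sufficiently large treewidth contains an idempotent subdivision of $J$.*

*Proof.* By enlarging $J$, we may assume that it is cubic. Fix $g\in S$, replace each edge whose label is not $g$ by a path of length $\omega$, and apply Theorem 3.5 with $m=\omega$. The branch vertices have degree $3$, so they are original vertices. We obtain a subdivision in the original graph in which the number of $g$-edges on every path is divisible by $\omega$.

Do this for the elements of $S$ in turn, always working inside the previous subdivision. In the earlier rounds, use cubic planar graphs of sufficiently large treewidth in place of $J$. Each new path is a union of earlier paths. In the end, the value of every path is a sum of elements $\hat g$, and is idempotent. □

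Given $R\subseteq V(H)$, a set $F$ *splits* $R$ if every component of $H-F$ has at most $\frac23|R|$ vertices of $R$. If $F$ does not split $R$, the unique component with more is called *large*.

**Lemma 3.8.** *For every planar subcubic $J$ and every $k$ there is $w\ge k$ with the following property. Suppose that no set of at most $w$ vertices splits $R$ in an $S$-labelled graph $H$. Then $H$ contains an idempotent subdivision $J'$ of $J$ such that, whenever $|F|\le k$, all but at most $2k^2$ of the degree-$3$ vertices of $J'$ lie in the large component of $H-F$.*

*Proof.* Orient each separation of order at most $w$ towards the large component. Its small side has fewer than $|R|/3$ vertices of $R$, so this defines a tangle. For large $w$, Theorem 3.6 gives a dominated wall with more than $k$ rows and columns, large enough to contain $J'$ by Corollary 3.7.

The rows and columns that avoid $F$ lie in one component of $H-F$, and by domination it is the large one. At most $k$ rows and $k$ columns meet $F$. Every degree-$3$ vertex lies on a row and a column, and a row and a column share at most two such vertices. □

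**Lemma 3.9.** *There is a constant $w$ such that the following holds. Let $H$ be an $S_a$-labelled graph without $A$-cycles, and let $R\subseteq V(H)$. Then there are disjoint sets $Z,Q\subseteq V(H)$ and an index $i$ such that*

- *$|Z|\le w$, and $Q$ is $\chi_i$-null in $H-Z$;*
- *every component of $H-Z-Q$ has at most $\frac23|R|$ vertices of $R$ and at most two neighbours in $Q$.*

*Proof.* Set

$$N_1=2\omega|S|,\qquad N_2=4^qN_1,\qquad N_3=100N_2^4+1,$$
$$s=6N_3,\qquad k=50N_3^4+2,\qquad M=\max\{3qN_3,\,2k^2\}+1.$$

A *linker* is a connected plane subcubic graph with designated leaves on its outer face, called *ports*, such that every non-crossing partial matching of the ports is realized by disjoint paths. For any number of ports, we obtain one from a large wall by adding pendant edges at the tops of distinct columns.

Take a *central* linker with $M(s+3)$ ports, divided into $M$ consecutive blocks of size $s+3$. In block $j$, identify the first three ports to a vertex $u_j$. Identify the other $s$ ports with those of a new linker $L_j$, drawn in the outer face, and call the resulting set $U_j$. This gives a planar subcubic graph $J$. Let $w$ be given by Lemma 3.8 for $J$ and $k$.

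If a set $Z$ of size at most $w$ splits $R$, take $Q=\emptyset$. Otherwise Lemma 3.8 gives an idempotent subdivision of $J$ in $H$. We keep the same names for its parts, and put $U=\{u_1,\dots,u_M\}$.

**Case 1: for some $i$, a set $Z$ of size at most $50N_3^4$ meets all $\chi_i$-non-zero paths with both ends in $U$.** Extend $U\setminus Z$ to a maximal $\chi_i$-null set $Q$ in $H-Z$. By Lemma 3.2, each component $D$ of $H-Z-Q$ has at most two neighbours in $Q$. So $D$ is a component of $H-F$ for some $F$ with $|F|\le k$. The large component of $H-F$ meets $U$, since $M>2k^2$. As $D$ avoids $U$, it is not large, and we are done.

**Case 2: there is no such $i$.** We construct an $A$-cycle in three steps, which is a contradiction.

*Freeing one linker.* Choose disjoint paths in the central linker from each $u_j$ to $U_j$, and let $F_j$ be the union of $L_j$ and the $j$th path. By Theorem 3.4 and Lemma 3.3, for each $i$ there is a family $\mathcal P_i$ of $N_3$ disjoint $\chi_i$-non-zero paths with ends in $U$ that meets at most $3N_3$ of the graphs $F_j$. Since $M>3qN_3$, some $F_j$ is avoided by all the families. Fix this $j$, and put $H'=H-(V(L_j)\setminus U_j)$.

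We claim that, for each $i$, the graph $H'$ has $N_2$ disjoint $\chi_i$-non-zero paths with both ends in $U_j$. If not, Theorem 3.4 gives a set $Z'$ with $|Z'|\le50N_2^4$ such that $U_j\setminus Z'$ is $\chi_i$-null in $H'-Z'$.

The $2N_3$ ends of $\mathcal P_i$ correspond to $s$ ports outside block $j$. These ports have a non-crossing matching to $U_j$, so the ends have pairwise disjoint fans to $U_j$ in the central linker. Each vertex of $Z'$ lies on at most one path of $\mathcal P_i$ and at most one fan. Since $N_3>2|Z'|$, some $P\in\mathcal P_i$ avoids $Z'$ together with the fans of both its ends. Two applications of Lemma 3.2 in $H'-Z'$ give $\chi_i(P)=0$. This contradiction proves the claim.

*Making the families disjoint.* For $i=1,\dots,q$ in turn, we construct disjoint paths in $H'$ with ends in $U_j$, consisting of $4^{q-i}N_1$ non-zero paths for each of the first $i$ tests. In step $i$, apply Lemma 3.3 in $H'$ to $\chi_i$, with $N=4^{q-i}N_1$ and with $\mathcal F$ the paths chosen so far. Discard the at most $3N$ old paths that are met. Each earlier test had $4N$ paths, so it keeps at least $N$.

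At the end, each test $\chi_i$ has $N_1$ paths. At least $2\omega$ of them have the same value in $S$. Keep $k_i$ of these, where $k_1,\dots,k_q$ are given by Lemma 3.1(b).

*Closing a cycle.* While at least two paths remain, two of their ends are consecutive in the cyclic order of the remaining ends and belong to different paths. Pair these two ends, and regard the two paths as one. When only one path remains, pair its ends. The pairs form a non-crossing matching, which we realize by disjoint paths in $L_j$.

This yields a single cycle. Its part in $L_j$ has an idempotent value in $S_a$. By Lemma 3.1(b), it is an $A$-cycle. □

We will use the following count several times.

**Observation 3.10.** *Let $\mu$ be a non-negative vertex weighting, and let $\theta>0$. Consider a laminar family of sets of weight greater than $\theta$, in which a member properly contained in another has at most $2/3$ of its weight. Then the family has at most $3\mu(V)/\theta$ members.*

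Indeed, the members with weight in $((3/2)^j\theta,(3/2)^{j+1}\theta]$ are disjoint, so there are at most $(2/3)^j\mu(V)/\theta$ of them.

**Theorem 3.11.** *Let $H$ be an $S_a$-labelled graph without $A$-cycles, let $R\subseteq V(H)$, and let $t\ge1$. There are disjoint sets $Z,Q\subseteq V(H)$ with $|Z|\le3(w+2)|R|/t$ such that*

- *for every component $B$ of $H-Z$ there is an index $i(B)$ for which $Q\cap V(B)$ is $\chi_{i(B)}$-null in $B$;*
- *every component of $H-Z-Q$ has at most $t$ vertices of $R$ and at most two neighbours in $Q$.*

*Proof.* If $|R|\le t$, take $Z=Q=\emptyset$. Otherwise declare $V(H)$ a *piece*. For each piece $D$, apply Lemma 3.9 to $H[D]$ and $R\cap D$, obtaining $Z_D$ and $Q_D$. Put $Z_D$ into $Z$. Each component of $H[D]-Z_D-Q_D$ with more than $t$ vertices of $R$ becomes a child piece, and its at most two neighbours in $Q_D$ go into $Z$. Finally, let $Q=\bigcup_D Q_D\setminus Z$.

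Each piece accounts for at most $w+2$ vertices of $Z$, so Observation 3.10 gives the size bound. All outside neighbours of a piece lie in $Z$. Hence every component of $H-Z$ lies in some piece $D$ and avoids the children of $D$. Both properties now follow from those of $Z_D$ and $Q_D$. □

## 4 Hitting cycles of a recurrent value

The algorithm needs to find cycles of a given value. We use the following special case of a theorem of Liu and Yoo.

**Theorem 4.1** ([15])**.** *Fix $k$ and a finite abelian group. Given an undirected graph with edge labels in the group, $k$ pairs of vertices and a target value for each pair, one can decide in polynomial time whether the pairs are joined by disjoint paths with the target values.*

This suffices for every value in $S$. The value of a cycle is determined if we know, for each label, the number of its occurrences modulo $\omega$, and the exact number when it is less than $\omega$. For each label, guess $\omega$ of its edges on the cycle, or all of them if there are fewer. In the latter case delete the other edges with that label. Also guess the cyclic order and orientation of the chosen edges, and the label counts in $\mathbb Z_\omega^S$ of the paths between them. Delete the chosen edges and apply Theorem 4.1. There are polynomially many guesses. Once existence can be decided, a cycle is found by deleting edges one at a time.

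### 4.1 Ideas and a stronger LP

Let $R$ be a set that meets all cycles of value $a$. We look for a smaller one.

When solutions leave bounded treewidth, Gupta et al. [12] delete $O(\log t)(\tau+|R|/t)$ vertices so that each component has $O(t)$ vertices of $R$, and then treat the components separately. This is not possible here. For example, subdividing every edge of an expander twice gives a graph of large treewidth without cycles of length $1$ modulo $3$.

Theorem 3.11 says that the highly connected part can be kept as a null core. We do not know this core, so we identify its vertices by their connections to $R$. As in [12], the rounding may lose only a factor $o(t)$, since this loss multiplies the term $|R|/t$.

Let $t$ be a constant to be fixed in Section 5.1. A *fork* at $v$ is a set of paths from $v$ to distinct vertices of $R$ such that every vertex other than $v$ lies on at most $4t$ of them. The trivial path is allowed if $v\in R$. A fork is *full* if it has $12t$ paths. By the max-flow min-cut theorem, $v$ has a full fork in a graph $H$ if and only if

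$$4t|F|+|R\cap D_F|\ge12t\qquad\text{for all }F\subseteq V(H)\setminus\{v\},\tag{1}$$

where $D_F$ is the component of $H-F$ containing $v$.

For a path $P$, let $x(P)$ be the sum of $x$ over all its vertices, including its ends. For a fork $\varphi$, let $x(\varphi)=\sum_{P\in\varphi}x(P)$. Our LP has variables $x_v,y_{v,i}\in[0,1]$. It minimizes $x(V)$ subject to

$$x_v+\sum_i y_{v,i}\ge1\qquad\text{for all }v,\tag{2}$$

$$y_{u,i}\le y_{v,i}+x_v\qquad\text{for all $i$ and all adjacent }u,v,\tag{3}$$

$$x(P)+\frac{x(\varphi)+x(\psi)}{t}\ge y_{u,i}.\tag{4}$$

Constraint (4) is imposed for every $i$, every $\chi_i$-non-zero path $P$ with ends $u$ and $v$, and all forks $\varphi$ at $u$ and $\psi$ at $v$ with $10t$ paths each. The path and the two forks need not be disjoint.

**Lemma 4.2.** *The LP has a $0,1$-solution with $x(V)\le\tau+3(w+2)|R|/t$.*

*Proof.* Let $X$ be an optimal solution of ACT. Apply Theorem 3.11 to $G-X$ and $R\setminus X$. Let $x$ be the incidence vector of $X\cup Z$. For $v$ in a component $B$ of $G-X-Z$, set $y_{v,i(B)}=1$, and set all other $y$-variables to $0$. Then (2) and (3) hold.

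For (4), we may assume $y_{u,i}=1$ and $x(P)=0$. Then $P$ lies in a component with index $i$, so one of its ends is outside $Q$. Let $D$ be the component of $G-X-Z-Q$ containing this end, and consider the fork at this end. At most $8t$ of its paths use a neighbour of $D$ in $Q$, and at most $t$ end in $D$. At least $t$ paths therefore meet $X\cup Z$, and (4) follows. □

### 4.2 Dealing with heavy forks

Fix a vector $x\ge0$, and put

$$h=\frac1{100q},\qquad\rho=\frac h{80},\qquad K=800t.$$

Call $v$ *light* if some fork $\varphi$ at $v$ in $G$ satisfies $\sum_{P\in\varphi}(h-x(P))\ge10th$. Such a fork has at least $10t$ paths with $x(P)\le h$. So a light vertex has $x_v\le h$, and it has a fork with $10t$ paths and weight at most $10th$.

Maximizing this sum is a minimum-cost flow problem with integral capacities. If $v$ is not light, its LP dual gives non-negative vectors $p$ on $V$ and $\sigma$ on $R$, with $p_v=0$, such that

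$$x(P)+p(P)+\sigma_r\ge h\quad\text{for every path $P$ from $v$ to $r\in R$},\tag{5}$$

$$4t\,p(V)+\sigma(R)<10th=800t\rho.\tag{6}$$

Either the fork or these vectors can be computed in polynomial time.

**Lemma 4.3.** *In polynomial time we can find a set $Y_1$ with $|Y_1|\le51(2+\ln K)\,x(V)/\rho$ and the following property. In each component of $G-Y_1$ with more than $K$ vertices of $R$, every vertex that has a full fork in $G-Y_1$ is light.*

*Proof.* We first increase the lengths, and then cut.

**Increasing the lengths.** We maintain lengths $z\ge x$, starting with $z=x$. Let $d(u,v)$ be the least value of $z(P)$ over all $u,v$-paths $P$. A vertex is *rich* if more than $K$ vertices of $R$ are within distance $4\rho$ of it, and *poor* otherwise. A rich vertex $u$ has $x_u\le z_u\le4\rho$. A poor vertex stays poor when $z$ increases.

Suppose that a vertex $v$ that is not light has a full fork $\varphi$ consisting of rich vertices. Take $p$ and $\sigma$ as in (5) and (6), and replace $z$ by $z+p$. By (6), this adds less than $200\rho$ to $z(V)$. We show that rich vertices of total $x$-weight more than $4\rho$ become poor.

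For $P\in\varphi$, let $P'$ be its longest initial segment, possibly empty, with $x(P')+p(P')\le h-5\rho$. Let $u\in P'$, and suppose that $d(u,r)\le4\rho$ after the update, where $r\in R$. Since now $z\ge x+p$, some $v,r$-path has $(x+p)$-length at most $h-\rho$. Then (5) gives $\sigma_r\ge\rho$. By (6), fewer than $K$ vertices $r$ satisfy this. So $u$ has become poor.

Next, let $r$ be the end of $P$. We claim that

$$x(P')+p(P)+\sigma_r\ge h-9\rho=71\rho.$$

If $P'=P$, this follows from (5). Otherwise it follows from the maximality of $P'$, since the next vertex of $P$ was rich and so has $x$-weight at most $4\rho$. Summing over the $12t$ paths and using (6), we get

$$\sum_{P\in\varphi}x(P')\ \ge\ 852t\rho-4t\,p(V)-\sigma(R)\ >\ 52t\rho.$$

Each vertex is counted at most $12t$ times. Hence the union of the segments $P'$ has $x$-weight more than $4\rho$, as required.

Repeat the update as long as possible. A vertex becomes poor only once, so there are at most $|V|$ updates, and at the end $z(V)\le51x(V)$. Now every vertex with a full fork consisting of rich vertices is light.

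**Cutting.** Let $R_0$ consist of the vertices of $R$ that have at most $K$ vertices of $R$ within distance $3\rho$, and let $R_1=R\setminus R_0$. Choose $\theta\in[0,\rho]$ uniformly at random. Independently, order $R_0$ uniformly at random, as in [3]. Say that $r\in R_0$ *reaches* $v$ if $d(r,v)-z_v\le\theta$. Put $v$ into $Y_1$ if

- $d(R_1,v)-z_v\le\theta<d(R_1,v)$, or
- the first $r\in R_0$ that reaches $v$ has $d(r,v)>\theta$.

The first event has probability at most $z_v/\rho$. We bound the probability of the second by $(1+\ln K)z_v/\rho$, and may assume $z_v\le\rho$. Any two vertices of $R_0$ that can reach $v$ are within distance $2\rho+z_v\le3\rho$, so there are at most $K$ of them. Sort them by distance to $v$. The $j$th causes the second event only if $\theta$ falls in an interval of length $z_v$ and it precedes the $j-1$ earlier ones in the random order. This has probability at most $z_v/(j\rho)$. Summing over $j$ gives the bound.

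Thus the expected size of $Y_1$ is at most $(2+\ln K)z(V)/\rho$. To find an outcome of at most this size, try the polynomially many relevant values of $\theta$, and choose the order by conditional expectations.

Suppose that $u,v\notin Y_1$ are adjacent and that $r$ is the first vertex to reach $u$. Then $d(r,u)\le\theta$, so $r$ reaches $v$. By symmetry, $r$ is also the first to reach $v$. Every vertex of $R_0$ reaches itself. Hence a component of $G-Y_1$ that meets $R_0$ lies within distance $\rho$ of a single vertex of $R_0$, and has at most $K$ vertices of $R$.

A component with more than $K$ vertices of $R$ therefore meets $R_1$. By the first deletion rule, all its vertices are within distance $\theta\le\rho$ of $R_1$. So they are all rich, and the lemma follows. □

### 4.3 The rounding algorithm

Let $J_0$ be a subcubic tree with a *centre* of degree $3$ such that each of the three branches at the centre contains nine vertices of degree $3$. Let $w_0$ be given by Lemma 3.8 for $J_0$ and $k=2$. Neither $w$ nor $w_0$ depends on $t$.

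Given $(x,y)$ satisfying (2) and (3), the algorithm proceeds as follows.

1. Compute $Y_1$ by Lemma 4.3. Let $Q$ be the set of vertices that have a full fork in $G-Y_1$ and lie in a component of $G-Y_1$ with more than $K$ vertices of $R$. All vertices of $Q$ are light.

2. For each component $D$ of $G-Y_1-Q$ with $x(D)>h$, put the neighbours of $D$ in $Q$ into $Y_2$.

3. Start with $Y_3=\emptyset$. While $G-Y_1-Q-Y_3$ has a component $D$ with more than $K$ vertices of $R$, find by enumeration at most $w_0$ vertices that split $R\cap D$ in $G[D]$, and add them to $Y_3$.

4. For $\theta\in[\frac1{4q},\frac1{2q}]$, consider the set of vertices $v$ with $x_v\ge\frac12$, or with $y_{v,i}<\theta\le y_{v,i}+x_v$ for some $i$. Let $Y_4$ be a smallest such set.

5. Put $Y=Y_1\cup\dots\cup Y_4$ and $R'=Y$. While $G-R'$ has a cycle $C$ of value $a$, do the following.
   - If $C$ has at least two vertices in $Q$, stop and report a violated constraint (4).
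   - Otherwise $C-Q$ lies in one component $B$ of $G-Y-Q$. Add to $R'$ the vertices of $R\cap B$ and the neighbours of $B$ in $Q$.

6. Return $R'$.

## 5 Analysis

### 5.1 Recurrent values

Let $\beta=51(2+\ln K)/\rho+2/h+4q^2+2$. For fixed $S$ and $A$, we have $\beta=O(\log t)$.

**Lemma 5.1.** *The algorithm runs in polynomial time. It either finds a violated constraint (4), or returns a set $R'$ that meets all cycles of value $a$ and satisfies*

$$|R'|\le\beta\,x(V)+3w_0|R|/K+(K+2)\tau.$$

*Proof.* We consider Steps 2 to 5 in turn.

**Step 2.** We claim that every component of $G-Y_1-Q$ has at most two neighbours in $Q$. Otherwise some $v\notin Q$ has a fan to $Q$ in $G-Y_1$. Its component meets $Q$, so $v$ has no full fork, and (1) fails in $G-Y_1$ for $v$ and some $F$. Necessarily $|F|\le2$, so one path of the fan avoids $F$. The end of this path lies in $Q\cap D_F$. Then (1) fails for this end as well, which contradicts the definition of $Q$. It follows that $|Y_2|\le2x(V)/h$.

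**Step 3.** Suppose that no set of at most $w_0$ vertices splits $R\cap D$ in $G[D]$. Take the subdivision of $J_0$ given by Lemma 3.8, and let $v$ be its centre. Any set $F$ of at most two vertices other than $v$ avoids a branch, and that branch meets the large component of $G[D]-F$. So $v$ lies in this component, which has more than $2K/3\ge12t$ vertices of $R$.

By (1), the vertex $v$ has a full fork in $G[D]$. Hence $v\in Q$, a contradiction. The required sets therefore exist, and Observation 3.10 gives $|Y_3|\le3w_0|R|/K$.

**Step 4.** Averaging over $\theta$ gives $|Y_4|\le(4q^2+2)x(V)$. By (2), each $u\notin Y_4$ has $y_{u,i}\ge\theta$ for some $i$. If $v\notin Y_4$ is adjacent to $u$, then (3) gives $y_{v,i}+x_v\ge\theta$, and hence $y_{v,i}\ge\theta$. So every component of $G-Y_4$ has an index $i$ such that $y_{v,i}\ge1/(4q)$ for all its vertices $v$.

**Step 5.** Suppose that $C$ has at least two vertices in $Q$, and let $i$ be the index of its component in $G-Y_4$. By Lemma 3.1(a), $\chi_i(C)\ne0$. So one of the paths into which $Q$ cuts $C$ is $\chi_i$-non-zero. Call it $P$, and let $u$ and $v$ be its ends.

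The interior of $P$ is empty or lies in one component $D$ of $G-Y_1-Q$. In the latter case $x(D)\le h$, because $u\notin Y_2$. Both $u$ and $v$ are light, so $x(P)\le3h$, and they have forks with $10t$ paths and weight at most $10th$ each. For these forks, the left side of (4) is at most

$$23h<\frac1{4q}\le y_{u,i}.$$

This is the violated constraint.

If this never happens, each iteration adds at most $K+2$ vertices to $R'$. Consider an iteration with cycle $C$ and component $B$. The vertices of $C$ lie in $B$ or are neighbours of $B$ in $Q$. After the iteration, all neighbours of $B$ belong to $R'$. A later cycle that met $B$ would thus lie in $B\setminus R$, which is impossible because $R$ meets all cycles of value $a$. So the cycles found are pairwise disjoint, and there are at most $\tau$ of them. □

Since $\beta=O(\log t)$ and $K=800t$, we can fix $t$ so that

$$\frac{3(w+2)\beta}{t}+\frac{3w_0}{K}\le\frac12.$$

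**Theorem 5.2.** *Assume $(\star)$, and let $a\in A$ be recurrent. In polynomial time we can find at most $2(\beta+K+2)\tau$ vertices that meet all cycles of value $a$.*

*Proof.* Start with $R=V$. For each $\kappa\in\{0,\dots,|V|\}$, run the ellipsoid method [11] on the LP with the additional constraint $x(V)\le\kappa$. All constraints have polynomial encoding length. At a query point, first check every constraint other than (4). If they hold, run the rounding algorithm. It either supplies a separating inequality or returns a set $R'$, in which case we stop this run.

The run must return a set whenever its polytope is non-empty. By Lemma 4.2, this happens for some $\kappa\le\tau+3(w+2)|R|/t$. By Lemma 5.1 and the choice of $t$, the smallest set returned satisfies

$$|R'|\le\tfrac12|R|+(\beta+K+2)\tau.$$

If $|R'|<|R|$, replace $R$ by $R'$ and repeat. This can happen at most $|V|$ times. When $|R'|\ge|R|$, the displayed inequality gives the stated bound on $|R|$. □

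### 5.2 The remaining values

*Proof of Theorem 1.1(a).* We return to the input graph with all its edges. Apply Theorem 5.2 to every recurrent element of $A$, and delete the resulting $O(\tau)$ vertices. Call the remaining graph $G$. It suffices to hit the cycles of one non-recurrent value $a\in A$ in $G$ with $O(\tau)$ further vertices.

Every idempotent $e$ with $a+e=a$ belongs to $A$. Indeed, $ka+e=ka$ for all $k\ge1$. If $e\notin A$, repeated use of $(\star)$ would give arbitrarily large $k$ with $ka\in A$, and $a$ would be recurrent.

Call $g\in S$ *free* if $a+\hat g=a$. Sums of free elements are free. Let $G_0$ be the spanning subgraph of $G$ formed by the edges with free labels. Suppose that $G_0$ has a cycle of idempotent value $e$. Then $a+e=a$, so $e\in A$. But idempotent elements of $A$ are recurrent, and $G$ has no cycle of recurrent value. So $G_0$ has no such cycle. By Corollary 3.7, applied to a triangle, $G_0$ has bounded treewidth.

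If a cycle of value $a$ has at least $\omega$ edges labelled $g$, then $a+\hat g=a$. Hence every cycle of value $a$ has fewer than $\omega|S|$ edges outside $G_0$.

We now round $(\mathrm P_{\mathrm{ACT}})$. Given $x\ge0$, put $\theta=1/(2\omega|S|)$. While $G_0$ has a component of $x$-weight more than $\theta$, delete a bounded number of its vertices so that each remaining part has at most half its weight. Such a set exists because the treewidth is bounded, and we find it by enumeration. By Observation 3.10, the set $Y$ of deleted vertices has size $O(x(V))$.

A cycle $C$ of value $a$ in $G-Y$ meets at most $\omega|S|$ components of $G_0-Y$, so $x(C)\le\frac12$. Thus either $Y$ meets all cycles of value $a$, or we find a violated constraint of $(\mathrm P_{\mathrm{ACT}})$. Run the ellipsoid method for each bound $x(V)\le\kappa$, as in Theorem 5.2, and keep the smallest set returned. The polytope for $\kappa=\tau$ is non-empty, so this set has size $O(\tau)$. □

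*Proof of Corollary 1.2.* The order of $\ell$ in $\mathbb Z_m$ is $r=m/\gcd(\ell,m)$.

If $r$ is odd, take $S=\mathbb Z_m\times\{0,\dots,d\}^k$ and $A=\{a\}$, where $a=(\ell,d,\dots,d)$. Label the edges so that the first coordinate counts length and the others count edges in the given sets. Since $(r+1)a=a$ and $r+1$ is even, $(\star)$ holds.

If $r$ is even, then $\ell\notin\langle2\ell\rangle$, so $(\star)$ fails for $S=\mathbb Z_m$ and $A=\{\ell\}$. To remove the labels, replace each edge by a path whose length lies in $\{1,\dots,m\}$ and is congruent to its label. In any solution, an internal vertex of such a path can be replaced by one of its ends. The reduction therefore preserves the approximation factor. □

## References

[1] Bounding the integrality gap of transversal LPs. Manuscript, October 2019.

[2] V. Bafna, P. Berman, and T. Fujito. A 2-approximation algorithm for the undirected feedback vertex set problem. *SIAM Journal on Discrete Mathematics*, 12:289–297, 1999.

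[3] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34:358–372, 2005.

[4] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.

[5] G. Even, J. Naor, and L. Zosin. An 8-approximation algorithm for the subset feedback vertex set problem. *SIAM Journal on Computing*, 30:1231–1252, 2000.

[6] S. Fiorini, G. Joret, and U. Pietropaoli. Hitting diamonds and growing cacti. In *IPCO*, pages 191–204, 2010.

[7] F. Fomin, D. Lokshtanov, N. Misra, and S. Saurabh. Planar $\mathcal F$-deletion: approximation, kernelization and optimal FPT algorithms. In *FOCS*, 2012.

[8] A. Göke, J. Koenemann, M. Mnich, and H. Sun. Hitting weighted even cycles in planar graphs. arXiv:2107.04763, 2021.

[9] J. P. Gollin, K. Hendrey, K. Kawarabayashi, O. Kwon, and S. Oum. A unified half-integral Erdős–Pósa theorem for cycles in graphs labelled by multiple abelian groups. arXiv:2102.01986, 2021.

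[10] J. P. Gollin, K. Hendrey, O. Kwon, S. Oum, and Y. Yoo. A unified Erdős–Pósa theorem for cycles in graphs labelled by multiple abelian groups. arXiv:2209.09488, 2022.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] A. Gupta, E. Lee, J. Li, P. Manurangsi, and M. Włodarczyk. Losing treewidth by separating subsets. In *SODA*, 2019. arXiv:1804.01366.

[13] S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

[14] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49:616–639, 2002.

[15] C.-H. Liu and Y. Yoo. Disjoint paths problem with group-expressible constraints. In *STOC*, 2025.

[16] P. Misra, V. Raman, M. S. Ramanujan, and S. Saurabh. Parameterized algorithms for even cycle transversal. In *WG*, 2012.

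[17] OpenAI. Constant-factor hardness of Min-UnCut. Preprint, github.com/openai/math, September 2026.

[18] N. Robertson, P. Seymour, and R. Thomas. Quickly excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 62:323–348, 1994.

[19] C. Thomassen. On the presence of disjoint subgraphs of a specified type. *Journal of Graph Theory*, 12:101–111, 1988.

[20] M. Włodarczyk. Losing treewidth in the presence of weights. arXiv:2410.06343, 2024.

[21] P. Wollan. Packing non-zero $A$-paths in an undirected model of group labeled graphs. *Journal of Combinatorial Theory, Series B*, 100:141–150, 2010.
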